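# A Short Convergence Proof for a Hybrid Projection Algorithm for Equilibrium Problems and Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a strong convergence theorem of Qin, Cho and Kang. Their algorithm approximates a common solution, assumed to exist, of a monotone equilibrium problem, a variational inequality for an inverse-strongly monotone mapping, and a fixed point problem for a closed quasi-$\phi$-nonexpansive mapping in a 2-uniformly convex Banach space. The proof rests on the three-point identity and needs no resolvent theory, maximal monotonicity or Mosco convergence. Their norm condition on the monotone mapping is not used, and smoothness replaces uniform smoothness. All other hypotheses, including the parameter ranges, are unchanged.

**Key words:** Strong convergence; Shrinking projection method; Equilibrium problem; Variational inequality.

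## 1 Introduction and Preliminaries

Throughout, $E$ is a smooth and 2-uniformly convex real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. Thus the norm is Gâteaux differentiable away from $0$, and its modulus of convexity $\delta(\epsilon)$ is at least a positive multiple of $\epsilon^2$. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use two textbook facts [3, 12].

**(J)** $J$ is bijective and norm-to-weak\* continuous, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. In particular, $(v,x)\mapsto\langle v,Jx\rangle$ is continuous on $E\times E$.

**(R)** $E$ is reflexive. Hence a family of closed convex sets, one of them bounded, has a common point whenever every finite subfamily has one.

The step sizes of the algorithm are restricted in terms of a constant $c>0$ such that
$$\|x-y\|\le \frac{2}{c^2}\|Jx-Jy\|,\quad \forall x,y\in E. \tag{1.1}$$
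This is the definition of $c$ in [11, Theorem 4], and we fix any such constant.

For $\alpha>0$, a mapping $A:C\to E^*$ is *$\alpha$-inverse-strongly monotone* if
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
Such a mapping is $(1/\alpha)$-Lipschitz. The variational inequality for $A$ and the equilibrium problem for $f:C\times C\to\mathbb R$ have the solution sets
$$
\begin{aligned}
VI(C,A)&=\{p\in C:\langle v-p,Ap\rangle\ge0,\ \forall v\in C\},\\
EP(f)&=\{p\in C:f(p,v)\ge0,\ \forall v\in C\}.
\end{aligned}
$$
The usual conditions on $f$ are that, for all $x,y,z\in C$:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Following Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2.$$
Expanding both sides verifies the *three-point identity*
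$$\phi(v,x)-\phi(v,y)=\phi(y,x)+2\langle v-y,Jy-Jx\rangle. \tag{1.2}$$
The function $\phi(\cdot,x)$ is continuous and strictly convex, with bounded sublevel sets. By (R), it has a unique minimizer on each nonempty closed convex set $K$, called the *generalized projection* $\Pi_Kx$. Differentiating along segments issuing from the minimizer gives
$$\langle v-\Pi_Kx,\ J\Pi_Kx-Jx\rangle\ge0,\quad\forall v\in K. \tag{1.3}$$

**Definition 1.** A mapping $T:C\to C$ is *quasi-$\phi$-nonexpansive* if its fixed point set $F(T)$ is nonempty and $\phi(w,Tx)\le\phi(w,x)$ for all $w\in F(T)$ and $x\in C$. It is *closed* if its graph is norm closed.

Iiduka and Takahashi [5] applied a hybrid projection method to inverse-strongly monotone mappings in Banach spaces, and Zegeye and Shahzad [18] added a fixed point constraint. The shrinking projection method is due to Takahashi, Takeuchi and Kubota [13]. Takahashi and Zembayashi [14] used it for equilibrium problems. In 2009, Qin, Cho and Kang [11] treated all three problems with the following algorithm, in which $n\ge1$:
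$$
\begin{cases}
x_0\in E,\quad C_1=C,\quad x_1=\Pi_{C_1}x_0,\\
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\quad z_n=Ty_n,\\
u_n\in C,\quad f(u_n,v)+\dfrac1{r_n}\langle v-u_n,Ju_n-Jz_n\rangle\ge0,\quad\forall v\in C,\\
C_{n+1}=\{v\in C_n:\phi(v,u_n)\le\phi(v,z_n)\le\phi(v,y_n)\le\phi(v,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{1.4}
$$
Their main result [11, Theorem 4] is Theorem 1 below under two further assumptions: $E$ is uniformly smooth, and
$$\|Ax\|\le\|Ax-Ap\|,\quad\forall x\in C,\ p\in VI(C,A). \tag{1.5}$$

Two methods of proof are established for such algorithms. The first shows that $\{x_n\}$ is a Cauchy sequence and then estimates the residual of each step, using the properties of resolvents. It is the method of [11] and of recent work such as [15].

The second, the shortest known to us, is that of Kimura and Takahashi [8]. It obtains the limit from a theorem on projections onto Mosco convergent sets (see [4] for generalized projections), and inserts that limit in the inequality defining $C_{n+1}$. Kim, Kim and Lim [7] drew on [8] for another scheme involving all three problems. For a related gradient projection scheme, Nakajo [10] avoided (1.5) by using a quadratic lower bound for $\phi$.

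Our purpose is to shorten the whole argument. We borrow from [8] the idea of testing with a point of $\bigcap_nC_n$, and from [10] the use of a quadratic bound. The further savings are these:

- The test point is chosen before any convergence is known. One chain of inequalities then gives the convergence of all four sequences, and the choice itself identifies the limit.
- The inequalities defining $y_n$ and $u_n$ are used directly, once at a solution and once in the limit. No properties of the corresponding operators have to be developed.
- The closedness and convexity of the solution set follow from the convergence. They are proved separately for each problem in [11, 16] and assumed in [15].

We need three lemmas. They are known in substance, and we prove all of them. The first holds with some constant by Xu [17]. The usual duality argument gives the constant that matches the step sizes of [11].

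**Lemma 1.** *For all $x,y\in E$, $\ \phi(x,y)\ge\frac{c^2}{4}\|x-y\|^2$.*

*Proof.* Let $\xi=\frac{c^2}{4}J(x-y)$ and $z=J^{-1}(Jy+\xi)$. By (1.1), $\|z-y\|\le\frac12\|x-y\|$. By (1.2) and $\phi\ge0$,
$$\phi(x,y)\ge2\langle x-z,\xi\rangle\ge2\langle x-y,\xi\rangle-2\|z-y\|\|\xi\|\ge\frac{c^2}{4}\|x-y\|^2.\qquad\square$$

The second is Minty's argument [9] in its form for bifunctions [2].

**Lemma 2.** *Let $f$ satisfy (A1)–(A4) and let $p\in C$. If $f(v,p)\le0$ for all $v\in C$, then $p\in EP(f)$.*

*Proof.* For $v\in C$ and $0<t<1$, put $v_t=tv+(1-t)p$. Then
$$0=f(v_t,v_t)\le tf(v_t,v)+(1-t)f(v_t,p)\le tf(v_t,v).$$
Divide by $t$ and apply (A3). □

The third is a case of a theorem of Blum and Oettli [2]. Its only role is to guarantee that $u_n$ in (1.4) exists. It is quoted without proof in [11], and we include the classical separation argument for completeness.

**Lemma 3.** *Let $f$ satisfy (A1)–(A4) with $EP(f)\ne\emptyset$, and let $z\in E$ and $r>0$. Then some $u\in C$ satisfies*
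$$f(u,v)+\frac1r\langle v-u,Ju-Jz\rangle\ge0,\quad\forall v\in C.$$

*Proof.* Put $h=\phi(\cdot,z)/(2r)$ and $g(v,u)=f(v,u)+h(u)-h(v)$. Then $g$ satisfies (A1)–(A4). The sets $M_v=\{u\in C:g(v,u)\le0\}$ are closed and convex. For $w\in EP(f)$, the set $M_w\subset\{h\le h(w)\}$ is bounded.

Suppose that $M_{v_1}\cap\dots\cap M_{v_m}=\emptyset$, and let $P$ be the convex hull of $v_1,\dots,v_m$. The set
$$S=\{s\in\mathbb R^m:\text{for some }u\in P,\ s_i\ge g(v_i,u)\text{ for all }i\}$$
omits $0$. It is convex and closed, by (A4) and the compactness of $P$. Hence there is $t\in\mathbb R^m$ with $\sum_it_is_i>0$ on $S$. Since $S+\mathbb R^m_+\subset S$, all $t_i\ge0$, and we may assume $\sum_it_i=1$. Then (A4) and (A2) give the contradiction
$$0<\sum_it_i\,g\Big(v_i,\sum_jt_jv_j\Big)\le\sum_{i,j}t_it_j\,g(v_i,v_j)\le0.$$

By (R), some $u$ lies in every $M_v$, and $u\in EP(g)$ by Lemma 2. For $v\in C$ and $0<\tau<1$, it follows that
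$$0\le g(u,u+\tau(v-u))\le\tau f(u,v)+h(u+\tau(v-u))-h(u).$$
Divide by $\tau$ and let $\tau\downarrow0$. □

## 2 Main Results

**Theorem 1.** *Let $E$ be a smooth and 2-uniformly convex real Banach space, with $c$ as in (1.1), and let $C\subset E$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ satisfy (A1)–(A4), let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone, and let $T:C\to C$ be closed and quasi-$\phi$-nonexpansive. Suppose that*
$$\Omega=F(T)\cap EP(f)\cap VI(C,A)\ne\emptyset,$$
*and that $0<\beta\le\lambda_n\le c^2\alpha/2$ and $r_n\ge a>0$ for all $n\ge1$. Then $\Omega$ is closed and convex. For every $x_0\in E$, the iteration (1.4) can be continued indefinitely, and any sequence $\{x_n\}$ it generates converges strongly to $\Pi_\Omega x_0$.*

*Proof.* Whenever $x_n$ is defined, so are $y_n$, $z_n$ and, by Lemma 3, $u_n$. Apply (1.3) to $y_n$, and (A2) to the inequality defining $u_n$. For all $v\in C$ this gives
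$$\langle v-y_n,Jy_n-Jx_n\rangle\ge\lambda_n\langle y_n-v,Ax_n\rangle, \tag{2.1}$$
$$\langle v-u_n,Ju_n-Jz_n\rangle\ge r_nf(v,u_n). \tag{2.2}$$

*First, each $C_n$ is closed and convex and contains $\Omega$.* This holds for $C_1$. Assume it for $C_n$, so that $x_n$ is defined. The inequalities defining $C_{n+1}$ are continuous and affine in $v$, since $\|v\|^2$ cancels. Thus $C_{n+1}$ is closed and convex.

Let $w\in\Omega$, and put $s=\|y_n-x_n\|$ and $t=\|Ax_n-Aw\|$. Since $w\in VI(C,A)$ and $y_n-w=(x_n-w)+(y_n-x_n)$,
$$\langle y_n-w,Ax_n\rangle\ge\langle y_n-w,Ax_n-Aw\rangle\ge\alpha t^2-st\ge-\frac{s^2}{4\alpha}.$$
Insert (2.1) and (2.2), with $v=w$, in (1.2). Using Lemma 1, we get
$$
\begin{aligned}
\phi(w,x_n)-\phi(w,y_n)&\ge\Big(\frac{c^2}{4}-\frac{\lambda_n}{2\alpha}\Big)s^2\ge0,\\
\phi(w,z_n)-\phi(w,u_n)&\ge2r_nf(w,u_n)\ge0.
\end{aligned}\tag{2.3}
$$
Also $\phi(w,z_n)\le\phi(w,y_n)$, because $w\in F(T)$. Hence $w\in C_{n+1}$, which completes the induction.

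*Next, the four sequences have a common limit.* As $\Omega\subset C_{n+1}\subset C_n$, the numbers $d_n=\phi(x_n,x_0)=\min_{C_n}\phi(\cdot,x_0)$ increase to a limit $d\le\inf_\Omega\phi(\cdot,x_0)$. The sets
$$\{v\in C_n:\phi(v,x_0)\le d\}$$
are nested, bounded, closed and convex, and the $n$th contains $x_n$. By (R), they have a common point $p$. By (1.2) and (1.3), $\phi(p,x_n)\le\phi(p,x_0)-d_n$. Since $p\in C_{n+1}$, we obtain
$$\phi(p,u_n)\le\phi(p,z_n)\le\phi(p,y_n)\le\phi(p,x_n)\le d-d_n\to0. \tag{2.4}$$
By Lemma 1, $x_n$, $y_n$, $z_n$ and $u_n$ all converge strongly to $p$.

*Next, $p\in\Omega$.* Since $z_n=Ty_n$ and $T$ is closed, $Tp=p$. Fix $v\in C$. By (J), the left sides of (2.1) and (2.2) tend to $0$, and they still do so after division by $\lambda_n\ge\beta$ and $r_n\ge a$. The continuity of $A$ and the lower semicontinuity of $f(v,\cdot)$ therefore give
$$\langle p-v,Ap\rangle\le0,\qquad f(v,p)\le0.$$
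Thus $p\in VI(C,A)$, and $p\in EP(f)$ by Lemma 2.

*Finally, $\Omega$ is closed and convex, and $p=\Pi_\Omega x_0$.* If $x_0$ is chosen in the closed convex hull of $\Omega$, then it lies in every $C_n$. In that case $x_n=x_0$ for all $n$, so $x_0=p\in\Omega$. Hence $\Omega$ is closed and convex. For arbitrary $x_0$, we have $p\in\Omega$ and $\phi(p,x_0)\le d\le\inf_\Omega\phi(\cdot,x_0)$, which means that $p=\Pi_\Omega x_0$. □

*Remark 1.* Theorem 1 contains [11, Theorem 4], including the endpoint $\lambda_n=c^2\alpha/2$. The tools of the earlier methods are replaced as follows.

| Earlier tool | Replacement |
|---|---|
| Cauchy and residual estimates [11], or a theorem on Mosco convergence [4, 8] | The chain (2.4) |
| The Kamimura–Takahashi lemma and Alber's inequality for the functional $V$ [11, Lemmas 1 and 10] | Lemma 1 |
| Properties of the equilibrium resolvent [11, Lemmas 6 and 7] | Setting $v=w$ in (2.2) |
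| Rockafellar's maximal monotonicity theorem [11, Lemma 9] | Letting $n\to\infty$ in (2.1) |
| Closedness and convexity of $VI(C,A)$, $F(T)$ and $EP(f)$ [11, Remark 1, Lemmas 4 and 6] | Starting the algorithm in the closed convex hull of $\Omega$ |

In a Hilbert space, the same proof allows longer steps.

**Corollary 1.** *Let $E$ be a real Hilbert space, and let $C$, $f$, $A$, $T$, $\Omega$ and $\{r_n\}$ be as in Theorem 1. If $0<\beta\le\lambda_n\le2\alpha$ for all $n\ge1$, then the sequence $\{x_n\}$ in (1.4) converges strongly to the metric projection of $x_0$ onto $\Omega$.*

*Proof.* Here $\phi(x,y)=\|x-y\|^2$, so $c^2/4$ may be replaced by $1$ in Lemma 1 and in (2.3). The upper bound on $\lambda_n$ is used nowhere else. □

*Remark 2.* Taking $f=0$, $T=I$, or both, in Theorem 1 and Corollary 1 gives Corollaries 1–4 of [11] under the condition $\lambda_n\ge\beta>0$. This condition appears in the main theorem of [11] but not in those corollaries, and it cannot simply be omitted. For example, take $E=C=\mathbb R$, $A=T=I$, $f=0$, $x_0=1$ and $\lambda_n=2^{-n}$. Then $x_{n+1}=(1-2^{-n-1})x_n$, so $\{x_n\}$ has a positive limit, whereas $\Omega=\{0\}$.

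## References

[1] Ya.I. Alber. Metric and generalized projection operators in Banach spaces: properties and applications. In A.G. Kartsatos (Ed.), *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50. Marcel Dekker, New York, 1996.

[2] E. Blum and W. Oettli. From optimization and variational inequalities to equilibrium problems. *Math. Student*, **63**:123–145, 1994.

[3] I. Cioranescu. *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*. Kluwer, Dordrecht, 1990.

[4] T. Ibaraki, Y. Kimura and W. Takahashi. Convergence theorems for generalized projections and maximal monotone operators in Banach spaces. *Abstr. Appl. Anal.*, **2003**:621–629, 2003.

[5] H. Iiduka and W. Takahashi. Strong convergence studied by a hybrid type method for monotone operators in a Banach space. *Nonlinear Anal.*, **68**:3679–3688, 2008.

[6] S. Kamimura and W. Takahashi. Strong convergence of a proximal-type algorithm in a Banach space. *SIAM J. Optim.*, **13**:938–945, 2002.

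[7] K.S. Kim, J.K. Kim and W.H. Lim. Convergence theorems for common solutions of various problems with nonlinear mapping. *J. Inequal. Appl.*, **2014**, Art. 2, 2014.

[8] Y. Kimura and W. Takahashi. On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. *J. Math. Anal. Appl.*, **357**:356–363, 2009.

[9] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, **29**:341–346, 1962.

[10] K. Nakajo. Strong convergence for gradient projection method and relatively nonexpansive mappings in Banach spaces. *Appl. Math. Comput.*, **271**:251–258, 2015.

[11] X. Qin, Y.J. Cho and S.M. Kang. Convergence analysis on hybrid projection algorithms for equilibrium problems and variational inequality problems. *Math. Model. Anal.*, **14**(3):335–351, 2009.

[12] W. Takahashi. *Nonlinear Functional Analysis*. Yokohama Publishers, 2000.

[13] W. Takahashi, Y. Takeuchi and R. Kubota. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.*, **341**:276–286, 2008.

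[14] W. Takahashi and K. Zembayashi. Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings. *Fixed Point Theory Appl.*, **2008**, Art. ID 528476, 2008.

[15] M.O. Uba. A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints. arXiv:2606.00575, 2026.

[16] M.O. Uba. Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints. arXiv:2608.04427, 2026.

[17] H.K. Xu. Inequalities in Banach spaces with applications. *Nonlinear Anal.*, **16**:1127–1138, 1991.

[18] H. Zegeye and N. Shahzad. Strong convergence theorems for monotone mappings and relatively weak nonexpansive mappings. *Nonlinear Anal.*, **70**:2707–2716, 2009.
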